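\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amssymb,amsmath,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bw}{\bm{\omega}}
\newcommand{\co}[1]{\overline{#1}}

\begin{document}
\title{Sharp Error-Correction Bounds for Linear Programming Decoding on Symbol-Pair Read Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many pair errors are corrected by the linear programming (LP) decoder of Horii, Matsushima and Hirasawa for the binary symbol-pair read channel. They stated the radius $\lceil d_{fp}/2\rceil-1$, where $d_{fp}$ is the fractional pair distance. We give the exact radius for every parity check matrix. It follows that the stated bound can fail, that its tight replacement is $\lceil d_{fp}/3\rceil-1$, and that both are $o(\sqrt n)$ for regular LDPC codes of length $n$ with fixed column and row weights $3\le c<d$. We then prove two guarantees that are linear in $n$. If $c\ge C\epsilon^{-4}\ln d$ for an absolute constant $C$, the decoder corrects every pattern of at most $(1-\epsilon)n/d$ pair errors for almost all long codes in Gallager's ensemble, and no matrix of row weight $d$ reaches $n/d$. For random pair errors of probability $p\le p_0(\epsilon)$, there are LDPC codes of rate at least $1-(2/3+\epsilon)p$ for which the decoder has exponentially small error probability. No code and decoder can exceed the rate $1-2p(1-p)/3$, so the LP decoder attains the capacity to first order as $p\to0$.
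\end{abstract}

\section{Introduction}
A storage device may write symbols so densely that its read head cannot separate them. Cassuto and Blaum \cite{CB} modeled this situation by the \textit{symbol-pair read channel}, in which every read returns two adjacent symbols. A read that is wrong in one or both of its symbols counts as one pair error.

Several aspects of coding for this channel have been studied. Chee et al.\ \cite{Chee} constructed codes that meet a Singleton-type bound. Yaakobi et al.\ \cite{YBS} gave distance bounds and decoders for cyclic codes. Elishco et al.\ \cite{EGY} improved the bounds on the code size, and Liu et al.\ \cite{LXY} studied list decoding. Horii et al.\ \cite{HMH} adapted the LP decoder of Feldman et al.\ \cite{FWK} to this channel. Every codeword that their decoder outputs is a maximum-likelihood (ML) codeword. Their main theorem \cite[Theorem 3]{HMH} states that it corrects $\lceil d_{fp}/2\rceil-1$ pair errors, where $d_{fp}$ is the fractional pair distance.\footnote{We use the definitions and numbering of the arXiv version of \cite{HMH}. The abstract of the journal version announces the same radius.} We know of no stronger guarantee for this decoder.

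More is known for bit errors. Feldman et al.\ \cite{FMSSW} and Viderman \cite{Vid} proved that LP decoding of expander codes corrects a constant fraction of errors. For row weight $d$, Vontobel and Koetter \cite{VK} showed that the fraction is at most $1/d$, and Ghazi and Lee \cite{GL} showed that it remains $O(1/d)$ on random regular codes under the Sherali--Adams hierarchy. Feldman and Stein \cite{FS} reached the capacity of memoryless symmetric channels with bounded log-likelihood ratios by an LP built on large local codes. Kim and Pfister \cite{KP} formulated LP decoding for finite-state channels. The guarantees for bit errors do not directly cover the decoder of \cite{HMH}, because its cost is not a linear function of the code bits.

In this paper, we keep the decoder of \cite{HMH} unchanged and prove the following.
\begin{itemize}
\item Its radius is given by an exact formula over the fundamental cone (Theorem \ref{thm:exact}).
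\item The radius is at least $\lceil d_{fp}/3\rceil-1$, with equality for infinitely many codes, which are counterexamples to the bound stated in \cite{HMH}. For regular codes of fixed column and row weights $3\le c<d$, we have $d_{fp}=o(\sqrt n)$ (Theorem \ref{thm:frac}).
\item For almost all long Gallager codes with $C\epsilon^{-4}\ln d\le c<d$, the radius is at least $\lfloor(1-\epsilon)n/d\rfloor$. It is less than $n/d$ for every matrix of row weight $d$ (Theorem \ref{thm:worst}).
\item For a sufficiently small pair error probability $p$, there are LDPC codes with at most $(2/3+\epsilon)pn$ checks that are decoded reliably. As $p\to0$, the constant $2/3$ is optimal among all codes and decoders (Theorem \ref{thm:random}).
\end{itemize}
The last two items are the main results. The codes in both are obtained by random choice. The origin of each borrowed technique is given where it is used.

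The paper has four further sections. Section II fixes the notation, and Section III gives a criterion for successful decoding. Section IV contains the four theorems, and Section V concludes. The longer proofs of lemmas are in the appendices.

\section{Preliminaries}
Let $\Sigma=\{0,1\}$ and $n\ge3$, and take indices modulo $n$. \textit{Window} $i$ consists of the bits $i$ and $i+1$. When $\bm z\in\Sigma^n$ is stored, the channel returns
\[
y_i=(y_i',y_i'')=(z_i,z_{i+1})\oplus\eta_i,\qquad i=0,\ldots,n-1,
\]
where $\eta_i=(\eta_i',\eta_i'')\in\Sigma^2$. Window $i$ is \textit{clean} if $\eta_i=(0,0)$, and it has a \textit{pair error} otherwise. In the probabilistic model of \cite{HMH}, the $\eta_i$ are independent, and each nonzero value has probability $p/3$, where $0<p<3/4$.

Let $H$ be a parity check matrix of a binary linear code $\cC\neq\{\bm0\}$. We identify each row with its support. For a set $S$ of indices, $\co S$ is its complement, $N(S)$ is the set of rows that meet $S$, and $x(S)=\sum_{i\in S}x_i$. The fundamental polytope and the fundamental cone \cite{FWK,VKcover} are
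\begin{align*}
\cQ(H)&=\{\bm x\in[0,1]^n: x(V)-x(R\setminus V)\le|V|-1\text{ for all rows $R$ and $V\subseteq R$ of odd size}\},\\
\cK(H)&=\{\bw\ge\bm0: 2\omega_j\le\omega(R)\text{ for all rows $R$ and }j\in R\}.
\end{align*}
By inspection, $\cQ(H)\subseteq\cK(H)$, and every $\bw\in\cK(H)$ with $\|\bw\|_1\le1$ lies in $\cQ(H)$. The polytope is the intersection of the convex hulls of the codes defined by the single rows \cite{FWK}. Hence, for $\bm z\in\cC$, the coordinatewise map $\bm x\mapsto|\bm x-\bm z|$ is a bijection of $\cQ(H)$.

For $\bw\ge\bm0$, put
\[
\mu_i(\bw)=\max\{\omega_i,\omega_{i+1}\},\qquad W_{fp}(\bw)=\sum_{i=0}^{n-1}\mu_i(\bw).
\]
We write $\mu(\cE)=\sum_{i\in\cE}\mu_i(\bw)$ when $\bw$ is understood. The fractional pair distance $d_{fp}$ is the minimum of $W_{fp}$ over the nonzero vertices of $\cQ(H)$ \cite[Definition 1]{HMH}.

Let $d\ge2$ divide $n$. A matrix of the $(c,d)$ \textit{Gallager ensemble} \cite{Gal} consists of $c$ independent layers. In each layer, the bits are assigned by a uniformly random bijection to $n$ slots, which are grouped into $n/d$ rows of size $d$. The rate is at least $1-c/d$. ``With high probability'' means with probability tending to one as $n\to\infty$, all other parameters being fixed.

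We use Azuma's inequality \cite{McD}: a martingale with $m$ steps, each of absolute value at most $\ell$, ends at distance $a$ or more from its start with probability at most $2\exp(-a^2/(2m\ell^2))$. In particular, this bounds the deviation from the mean for a function of $m$ independent variables that changes by at most $\ell$ when one variable is changed.

\section{LP decoding for the symbol-pair read channel}
The decoder of \cite{HMH} solves the problem
\begin{align}
\begin{array}{ll}
\mbox{minimize}&-\sum_i\sum_{(a,b)\in\Sigma^2}\tau_{i,(a,b)}\ln\Pr[y_i\mid(a,b)]\\
\mbox{s.t.}&\tau_{i,(a,b)}\ge0,\quad\sum_{(a,b)}\tau_{i,(a,b)}=1,\\
&x_i=\tau_{i,(1,0)}+\tau_{i,(1,1)},\quad x_{i+1}=\tau_{i,(0,1)}+\tau_{i,(1,1)},\\
&\bm x\in\cQ(H).
\end{array}\label{eq:LP}
\end{align}
It \textit{succeeds} if $\bm x$ is the stored codeword in every optimal solution. Its \textit{radius} $t(H)$ is the largest $t$ such that it succeeds whenever there are at most $t$ pair errors.

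The objective of (\ref{eq:LP}) equals $-n\ln(1-p)+\ln\frac{3(1-p)}{p}\sum_i(1-\tau_{i,y_i})$, and the factor in front of the sum is positive. Two events of given probabilities occur together with at most the smaller probability, with equality when they are nested. So, for fixed $\bm x$, the largest feasible $\tau_{i,y_i}$ is $\min\{1-|x_i-y_i'|,1-|x_{i+1}-y_i''|\}$. Thus (\ref{eq:LP}) amounts to minimizing the convex function
\[
F_{\bm y}(\bm x)=\sum_{i=0}^{n-1}\max\{|x_i-y_i'|,|x_{i+1}-y_i''|\}
\]
over $\cQ(H)$. For an error pattern $\bm\eta$, define
\[
\Delta_{\bm\eta}(\bw)=\sum_{i:\eta_i=(0,0)}\max\{\omega_i,\omega_{i+1}\}-\sum_{i:\eta_i=(1,0)}\omega_i-\sum_{i:\eta_i=(0,1)}\omega_{i+1}-\sum_{i:\eta_i=(1,1)}\min\{\omega_i,\omega_{i+1}\}.
\]

\begin{lemma}\label{lem:crit}
For any stored codeword, the decoder succeeds on $\bm\eta$ if and only if $\Delta_{\bm\eta}(\bw)>0$ for all nonzero $\bw\in\cK(H)$.
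\end{lemma}
\begin{IEEEproof}
If $\bm z$ is stored, then $F_{\bm y}(\bm x)=F_{\bm\eta}(|\bm x-\bm z|)$. So success means that $\bm0$ is the unique minimizer of $F_{\bm\eta}$ on $\cQ(H)$. Checking the four values of $\eta_i$ shows that $F_{\bm\eta}(\bm x)-F_{\bm\eta}(\bm0)=\Delta_{\bm\eta}(\bm x)$ on $[0,1/2]^n$. The function $\Delta_{\bm\eta}$ is positively homogeneous, and small multiples of any $\bw\in\cK(H)$ lie in $\cQ(H)\cap[0,1/2]^n$. This proves necessity. For sufficiency, convexity gives
\[
F_{\bm\eta}(\bm x)-F_{\bm\eta}(\bm0)\ge2\left(F_{\bm\eta}(\bm x/2)-F_{\bm\eta}(\bm0)\right)=\Delta_{\bm\eta}(\bm x)>0
\]
for every nonzero $\bm x\in\cQ(H)$.
\end{IEEEproof}

\section{Analysis of the error-correcting capability}
\subsection{The Exact Radius}
The next definition adapts the pseudo-weight of Forney et al.\ \cite{FKKR} for the binary symmetric channel.

\begin{definition}
For a nonzero $\bw\ge\bm0$, let $s(\bw)$ be the least size of a set $\cE$ of windows with $\mu(\cE)\ge\mu(\co\cE)$.
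\end{definition}

\begin{theorem}\label{thm:exact}
For every parity check matrix $H$,
\[
t(H)=\min_{\bw\in\cK(H)\setminus\{\bm0\}}s(\bw)-1.
\]
\end{theorem}
\begin{IEEEproof}
Fix $\bw$ and $\cE$. Every pattern $\bm\eta$ whose set of erroneous windows is $\cE$ satisfies $\Delta_{\bm\eta}(\bw)\ge\mu(\co\cE)-\mu(\cE)$. Equality holds if, for $i\in\cE$, we take $\eta_i=(1,0)$ when $\omega_i\ge\omega_{i+1}$ and $\eta_i=(0,1)$ otherwise. By Lemma \ref{lem:crit}, some pattern with error set $\cE$ causes a failure exactly when $\mu(\cE)\ge\mu(\co\cE)$ for some nonzero $\bw\in\cK(H)$.
\end{IEEEproof}

\subsection{Fractional Pair Distance}
We next determine what $d_{fp}$ says about the radius.

\begin{theorem}\label{thm:frac}
\begin{enumerate}
\item[(a)] For every $H$, we have $t(H)\ge\lceil d_{fp}/3\rceil-1$.
\item[(b)] For every integer $w\ge2$, there is a matrix $H$ with $4w-1$ columns and a cycle-free Tanner graph such that $d_{fp}=3w-1$ and $t(H)=w-1$. Thus equality holds in (a), and $t(H)<\lceil d_{fp}/2\rceil-1$.
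\item[(c)] If all columns have weight $c$ and all rows have weight $d$, where $3\le c<d$, then
\[
d_{fp}\le2(c+2)n^\beta,\qquad\beta=\frac{\ln(c-1)}{\ln((c-1)(d-1))}<\frac12.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) A small multiple of a nonzero $\bw\in\cK(H)$ is a convex combination of vertices of $\cQ(H)$. After dropping the zero vertex and rescaling, we may assume that $\bw=\sum_{\bm v}\alpha_{\bm v}\bm v$ is a convex combination of nonzero vertices. Then
\[
1\ge\mu_i(\bw)\ge\frac{\omega_i+\omega_{i+1}}2\ge\frac12\sum_{\bm v}\alpha_{\bm v}\mu_i(\bm v).
\]
Since $\mu_i(\bm v)\le1$, every $\cE$ with $|\cE|<d_{fp}/3$ satisfies $\mu(\co\cE)\ge(d_{fp}-|\cE|)/2>|\cE|\ge\mu(\cE)$. Now apply Theorem \ref{thm:exact}.

(b) Take the code that consists of the words
\[
(\underbrace{a_0,\ldots,a_0}_{w-1\text{ bits}},\ \underbrace{a_1,a_2,a_3,\ \ldots,\ a_1,a_2,a_3}_{w\text{ triples}}),\qquad a_0\oplus a_1\oplus a_2\oplus a_3=0.
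\]
Let $H$ have one row on the first copies of $a_0,\ldots,a_3$, and rows of weight two that join successive copies of each $a_j$. The Tanner graph is a tree. The rows of weight two force all copies to agree in $\cQ(H)$. Hence $\cQ(H)$ is the convex hull of the code.

There are $w$ windows that contain a copy of $a_0$. The other $3w-1$ windows are $(a_1,a_2)$ and $(a_2,a_3)$, each $w$ times, and $(a_3,a_1)$, $w-1$ times. In a nonzero codeword with $a_0=0$, two of $a_1,a_2,a_3$ equal one, so these $3w-1$ windows are all nonzero. If $a_0=1$, some other $a_j$ equals one, and at least $w+(2w-1)$ windows are nonzero, with equality for $(a_0,\ldots,a_3)=(1,1,0,0)$. Therefore $d_{fp}=3w-1$.

The vector $\bw$ that equals $3$ on the copies of $a_0$ and $1$ elsewhere lies in $\cK(H)$. The set $\cE$ of the $w$ windows containing $a_0$ has $\mu(\cE)=3w>3w-1=\mu(\co\cE)$. So $t(H)\le w-1$, and (a) gives equality.

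(c) We use the canonical completion of Vontobel and Koetter \cite{VKcover}. Call two bits adjacent if they share a row. Put $\omega_j=(d-1)^{-r}$ if bit $j$ is at distance $r$ from bit $0$, and $\omega_j=0$ if it is not connected to bit $0$. Distances within a row differ by at most one, so $\bw\in\cK(H)$. At most $c(c-1)^{r-1}(d-1)^r$ bits are at distance $r\ge1$. With $L=\lfloor\ln n/\ln((c-1)(d-1))\rfloor$, we get
\[
\|\bw\|_1\le1+\sum_{r=1}^Lc(c-1)^{r-1}+\frac n{(d-1)^{L+1}}\le3(c-1)^L+(c-1)^{L+1}\le(c+2)n^\beta.
\]
As in (a), some $\theta\bw$ is a convex combination of nonzero vertices, and $\theta\le1$ because $\omega_0=1$. One of these vertices satisfies $W_{fp}(\bm v)\le2\|\bm v\|_1\le2\|\bw\|_1$.
\end{IEEEproof}

The case $w=2$ can be checked by hand. Here $n=7$ and $d_{fp}=5$. Store $\bm0$, and let $y_0=(1,0)$, $y_6=(0,1)$ and all other $y_i=(0,0)$. Then $F_{\bm y}(\bm0)=2$, and every other codeword costs at least $3$. However, $(\frac34,\frac14,\ldots,\frac14)\in\cQ(H)$ costs $7/4$. So no vertex of $\cQ(H)$ is optimal. The step that fails in \cite{HMH} is Lemma 1 of that paper, which asserts that vertices of the feasible region of (\ref{eq:LP}) project to vertices of $\cQ(H)$.

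The quantity computed numerically in \cite{HMH} does give a valid guarantee. It is the minimum $\hat d$ of $W_{fp}$ over the facets of $\cQ(H)$ that avoid $\bm0$. For a nonzero $\bw\in\cK(H)$, the largest multiple of $\bw$ in $\cQ(H)$ lies on such a facet and has entries at most one. Hence $s(\bw)\ge\hat d/2$ and $t(H)\ge\lceil\hat d/2\rceil-1$. However, $\hat d\le d_{fp}$. For the $(3,4)$ codes whose data suggested linear growth in \cite{HMH}, part (c) gives $d_{fp}=O(n^{0.39})$.

\subsection{Worst-Case Pair Errors for LDPC Codes}
The true radius can be far larger than $d_{fp}$.

\begin{theorem}\label{thm:worst}
\begin{enumerate}
\item[(a)] If every row of $H$ has weight at least $d$, where $2\le d<n$, then $t(H)<n/d$.
\item[(b)] There is an absolute constant $C$ with the following property. Let $0<\epsilon<1$, $d\ge2$ and $C\epsilon^{-4}\ln d\le c<d$. With high probability, a matrix $H$ of the $(c,d)$ Gallager ensemble satisfies
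\[
t(H)\ge\left\lfloor(1-\epsilon)\frac nd\right\rfloor
\]
for every ordering of its columns.
\end{enumerate}
\end{theorem}

The proof needs two lemmas. The first says that very small sets carry little of the weight of a vector in the cone. It combines a standard expansion estimate with the argument of Berinde et al.\ \cite[Lemma 16]{BGIKS}, transferred from the real kernel of $H$ to $\cK(H)$.

\begin{lemma}\label{lem:spread}
Let $0<\xi\le1/4$, $c\ge\xi^{-1}(4+\ln(d/\xi))$ and $k=\lfloor\xi n/(16d)\rfloor$. With high probability, a matrix $H$ of the $(c,d)$ Gallager ensemble satisfies
\begin{align}
|N(S)|&\ge(1-\xi)c|S|&&\text{whenever }|S|\le2k,\label{eq:exp}\\
\omega(S)&\le4\xi\|\bw\|_1&&\text{whenever }|S|\le k\text{ and }\bw\in\cK(H).\label{eq:spread}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:spread}.
\end{IEEEproof}

The second lemma treats sets of size up to $n/d$, with the sharp coefficient.

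\begin{lemma}\label{lem:flat}
Let $0<\xi\le1/4$ and $c\ge10^4\xi^{-4}\ln(ed)$. With high probability, a matrix $H$ of the $(c,d)$ Gallager ensemble satisfies
\begin{align}
\omega(A)\le\frac{d|A|}n\,\omega(\co B)+24\xi\|\bw\|_1\label{eq:flat}
\end{align}
for all $\bw\in\cK(H)$ and all $A\subseteq B$ with $|B|\le n/d$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:flat}.
\end{IEEEproof}

\begin{IEEEproof}
(\textit{Theorem \ref{thm:worst}})
(a) We use the two-valued vector of \cite[Lemma 5]{VK}. Put $r=\lceil n/d\rceil\ge2$. Let $\bw$ equal $d-1$ on $r-1$ consecutive bits and $1$ elsewhere. Then $\bw\in\cK(H)$. The set $\cE$ of the $r$ windows that meet those bits has $\mu(\cE)=(d-1)r\ge n-r=\mu(\co\cE)$. So $t(H)\le r-1<n/d$.

(b) Put $\xi=\epsilon/100$, and take $C$ large enough for Lemma \ref{lem:flat} to apply. Property (\ref{eq:flat}) does not depend on the order of the columns, and we use nothing else about $H$. Suppose that $\bw\in\cK(H)$ and $\cE$ satisfy
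\[
\|\bw\|_1=1,\qquad|\cE|\le(1-\epsilon)n/d,\qquad\mu(\cE)\ge\mu(\co\cE).
\]
Since $\mu_i\ge\omega_i$, we have $\mu(\cE)\ge1/2$. Partition $\cE$ into $\cE_1$ and $\cE_2$ so that $\mu_i=\omega_i$ on $\cE_1$ and $\mu_i=\omega_{i+1}$ on $\cE_2$. Sort the bits by decreasing $\omega_j$, and let $A_1$, $A_2$ and $B$ consist of the first $|\cE_1|$, $|\cE_2|$ and $|\cE|$ bits, respectively. Then
\[
\omega(\co B)\le\omega(\co\cE)\le\mu(\co\cE)\le\mu(\cE).
\]
Applying (\ref{eq:flat}) to $A_1\subseteq B$ and to $A_2\subseteq B$, we obtain
\[
\mu(\cE)\le\omega(A_1)+\omega(A_2)\le(1-\epsilon)\omega(\co B)+48\xi\le(1-\epsilon)\mu(\cE)+0.48\epsilon.
\]
Hence $\mu(\cE)\le0.48$, a contradiction. Theorem \ref{thm:exact} completes the proof.
\end{IEEEproof}

The hypothesis of (b) holds at every fixed design rate in $(0,1)$ once $d$ is large. Its logarithmic dependence on $d$ is necessary. Indeed, one flipped bit causes two pair errors, so a code with $t(H)\ge n/(2d)$ corrects $\lfloor n/(4d)\rfloor$ flipped bits. The sphere-packing bound then gives $c\ge\frac14\log_2(4d)-o(1)$.

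For comparison, one could discard the second symbol of every read and apply the LP decoder for bit errors. If sets of at most $\sigma n/d$ bits expand by a factor $\delta c$, where $\delta>2/3$ and $\delta c$ is an integer, the guarantee of \cite{FMSSW,Vid} is about $\frac{3\delta-2}{2\delta-1}\sigma n/d$ errors. Averaging over the sets of that size shows that $\delta\le(1-e^{-\sigma})/\sigma+o(1)$ for large $d$. Numerical maximization over $\sigma$ then limits this guarantee to about $0.32\,n/d$.

\subsection{Random Pair Errors}
For random errors at low noise, the decoder is asymptotically as efficient as any decoder can be.

\begin{theorem}\label{thm:random}
Consider the channel with pair error probability $p$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is $p_0>0$ such that the following holds for each $0<p\le p_0$. There is a sequence of parity check matrices of lengths $n\to\infty$, with bounded row and column weights and at most $(2/3+\epsilon)pn$ rows, for which the LP decoder fails with probability $e^{-\Omega(n)}$.
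\item[(b)] If a sequence of binary codes of lengths $n\to\infty$ has vanishing error probability under some decoder, then its rates are at most $1-\frac23p(1-p)+o(1)$.
\end{enumerate}
\end{theorem}

In (a), the bounds on the weights and the constant in $\Omega(n)$ depend on $p$ and $\epsilon$. Thus the decoder corrects nearly $3/2$ random pair errors per parity check. Discarding the second symbol of every read would leave a binary symmetric channel with crossover probability $2p/3$, on which every decoder needs $\Omega(pn\log(1/p))$ checks.

The idea is that an isolated pair error harms the LP no more than an erasure, and that an isolated error $(1,1)$ erases nothing. Call a pair error \textit{isolated} if no other window within cyclic distance three is erroneous. Define
\[
X=\{j:\eta_j=(1,0)\text{ or }\eta_{j-1}=(0,1)\},
\]
and let $D$ be the set of bits that lie in a window with a non-isolated error. We again begin with two lemmas.

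\begin{lemma}\label{lem:lin}
For $n\ge8$ and all $\bw\ge\bm0$, we have $\Delta_{\bm\eta}(\bw)\ge\frac12\omega(\co X)-\frac52\omega(D)$.
\end{lemma}
\begin{IEEEproof}
We bound each term of $\Delta_{\bm\eta}$ from below by a linear form. The terms of the errors $(1,0)$ and $(0,1)$ are kept. For an error $(1,1)$ in window $i$, we use $-(\omega_i+\omega_{i+1})/2$. For a clean window next to an isolated error, we use $\omega_j$, where $j$ is the bit that the two windows share. This is unambiguous, since errors at distance two are not isolated. For any other clean window $i$, we use $(\omega_i+\omega_{i+1})/2$.

Let $\gamma_j$ be the total coefficient of $\omega_j$. It comes from the windows $j-1$ and $j$, so $\gamma_j\ge-2$. This suffices for $j\in D$. Now let $j\notin D$.

If one of the two windows is erroneous, its error is isolated, and the other window contributes $1$. The erroneous window contributes $-1$ if $j\in X$, and at least $-1/2$ otherwise. So $\gamma_j=0$ for $j\in X$, and $\gamma_j\ge1/2$ for $j\notin X$.

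If both windows are clean, window $j-1$ contributes $1/2$ unless window $j-2$ has an isolated error. Likewise, window $j$ contributes $1/2$ unless window $j+1$ has an isolated error. In either exception the contribution is $0$. The exceptions cannot occur together, because $j-2$ and $j+1$ are at distance three. Hence $\gamma_j\ge1/2$.
\end{IEEEproof}

The next lemma uses erasure codes to bound the weight on most of $X$ by the weight outside $X$. It matters that the loss is only logarithmic in $1/p$.

\begin{lemma}\label{lem:peel}
For every $0<\epsilon\le1/4$ there is $C_\epsilon\ge1$ with the following property. For each $0<p\le1/4$ and all large $n$, there is a matrix $H_1$ with at most $(2/3+5\epsilon)pn$ rows, whose row and column weights are bounded independently of $n$, such that, except with probability $e^{-\Omega(n)}$ over $\bm\eta$, some set $Y$ with $|Y|\le p^2n$ satisfies
\[
\omega(\co Y)\le C_\epsilon\log_2(1/p)\,\omega(\co X)\qquad\text{for all }\bw\in\cK(H_1).
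\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:peel}.
\end{IEEEproof}

\begin{IEEEproof}
(\textit{Theorem \ref{thm:random}})
(a) It suffices to obtain $(2/3+6\epsilon)pn$ rows for $\epsilon\le1/4$. As is customary for erasure codes \cite{LMSS,Raptor}, we add a few checks that deal with a small residue, which here is $Y\cup D$. Put
\[
\Gamma=C_\epsilon\log_2\frac1p,\qquad\xi=\frac1{25\Gamma},\qquad d=\lceil p^{-3/2}\rceil,\qquad c=\left\lceil\frac{4+\ln(d/\xi)}\xi\right\rceil.
\]
For fixed $\epsilon$ and $p\to0$, we have $c=O(\log^2(1/p))$. So we can choose $p_0\le1/4$ such that
\[
c/d\le\epsilon p,\qquad\xi/(16d)\ge14p^2\qquad\text{for all }p\le p_0.
\]
For a large multiple $n$ of $d$, take $H_1$ from Lemma \ref{lem:peel} and a $(c,d)$ Gallager matrix $H_2$ that satisfies (\ref{eq:spread}). Let $H$ consist of the rows of both. It has bounded weights and at most $(2/3+6\epsilon)pn$ rows, and $\cK(H)=\cK(H_1)\cap\cK(H_2)$.

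A window has a non-isolated error with probability at most $6p^2$, so $\mathbb E|D|\le12p^2n$. Changing one $\eta_i$ changes $|D|$ by at most $8$. Therefore, except with probability $e^{-\Omega(n)}$, we have $|D|\le13p^2n$ and the set $Y$ of Lemma \ref{lem:peel} exists. In this event (\ref{eq:spread}) applies to both $D$ and $Y$. For every $\bw\in\cK(H)$ with $\|\bw\|_1=1$, Lemmas \ref{lem:lin} and \ref{lem:peel} give
\[
\Delta_{\bm\eta}(\bw)\ge\frac{1-\omega(Y)}{2\Gamma}-\frac52\omega(D)\ge\frac{1-4\xi}{2\Gamma}-10\xi\ge\frac{21}{50\Gamma}-\frac{20}{50\Gamma}>0.
\]
By Lemma \ref{lem:crit}, the decoder succeeds.

(b) Let $\bm z$ be a uniformly random codeword, and let $\mathsf H$ denote entropy in bits. Put $u_j=\eta_j'$ and $v_j=\eta_j'\oplus\eta_{j-1}''=y_j'\oplus y_{j-1}''$. The map $\bm\eta\mapsto(\bm u,\bm v)$ is a bijection, and $\bm y$ is determined by $\bm v$ and the $n$ bits $y_j'$. Hence
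\[
I(\bm z;\bm y)=\mathsf H(\bm y)-\mathsf H(\bm\eta)\le n-\mathsf H(\bm u\mid\bm v)\le n-\sum_j\mathsf H\left(u_j\mid\bm v,(u_l)_{l\ne j}\right).
\]
Given $\bm v$ and $(u_l)_{l\neq j}$, there are two candidates for $\bm\eta$, and they differ exactly in $\eta_{j-1}''$ and $\eta_j'$. If one has $(\eta_{j-1},\eta_j)=((0,1),(0,0))$, then the other has $((0,0),(1,0))$, and the two are equally likely. This situation has probability $2\cdot\frac p3(1-p)$, and in it $u_j$ is a uniform bit. So $I(\bm z;\bm y)\le n(1-\frac23p(1-p))$, and Fano's inequality gives the claim.
\end{IEEEproof}

\section{Conclusion}
We have found the exact radius of the LP decoder for the symbol-pair read channel and the tight form of its fractional pair distance bound. For random regular codes whose column weight is large compared with $\ln d$, the radius is close to $n/d$. For random errors, the same decoder attains the capacity to first order as $p\to0$.

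Some questions remain. Our constants are large, and Theorem \ref{thm:worst} does not determine the radius for small degrees. We have no explicit codes that attain either of the two limits. We also do not know the largest rate that this decoder achieves at a fixed $p$.

\appendices
\section{Proof of Lemma \ref{lem:spread}}\label{app:spread}
Fix a set $S$ of size $1\le r\le2k$. Put $\sigma=rd/n\le\xi/8$ and $\nu=e\sigma/\xi<1/e$. In each layer, reveal the slots of the elements of $S$ one at a time. Call a step a collision if the element enters a row that already contains a revealed element. After $j<r$ elements of the layer have been revealed, a collision has conditional probability at most $j(d-1)/(n-j)\le jd/n\le\sigma$. The number of collisions is $cr-|N(S)|$. So $S$ violates (\ref{eq:exp}) with probability at most
\[
\binom{cr}{\lceil\xi cr\rceil}\sigma^{\lceil\xi cr\rceil}\le\nu^{\xi cr}.
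\]
There are at most $(en/r)^r=(e^2d/(\xi\nu))^r$ sets of size $r$, and the hypothesis on $c$ gives $\nu^{\xi c-2}\le\xi/(e^2d)$. Hence some set of size $r$ violates (\ref{eq:exp}) with probability at most $\nu^r$. This bound is at most $e^{-r}$, and it tends to zero for each fixed $r$. By dominated convergence, its sum over $r$ tends to zero.

Now assume (\ref{eq:exp}), and let $\bw\in\cK(H)$. Sort the bits by decreasing $\omega_j$, and cut the list into blocks $S_0,S_1,\ldots$ of size $k$, the last possibly shorter. It suffices to bound $\omega(S_0)$. The inequalities of the cone and (\ref{eq:exp}) give
\[
\sum_{R\in N(S_0)}\omega(R)\ge2\sum_{R\in N(S_0)}\max_{j\in R\cap S_0}\omega_j=2\int_0^\infty|N(\{j\in S_0:\omega_j>\theta\})|\,\mathrm d\theta\ge2(1-\xi)c\,\omega(S_0).
\]
For $l\ge1$, the number of incidences between $S_l$ and $N(S_0)$ is at most $c|S_0\cup S_l|-|N(S_0\cup S_l)|\le2\xi ck$. Each entry of $\bw$ on $S_l$ is at most $\omega(S_{l-1})/k$. Therefore
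\[
\sum_{R\in N(S_0)}\omega(R)\le c\,\omega(S_0)+2\xi c\|\bw\|_1.
\]
The two estimates yield $(1-2\xi)\omega(S_0)\le2\xi\|\bw\|_1$, which implies (\ref{eq:spread}).

\section{Proof of Lemma \ref{lem:flat}}\label{app:flat}
The hypothesis implies that of Lemma \ref{lem:spread}. Let $k$ be as in that lemma. For $A\subseteq B$, let $\mathcal U(A,B)$ be the set of rows that contain exactly one element of $B$, this element being in $A$. Put $U(A,B)=|\mathcal U(A,B)|$ and $q(b)=(1-b/n)^{d-1}$. We first show that, with high probability,
\begin{align}
\bigl|U(A,B)-c|A|\,q(|B|)\bigr|\le\xi ck\qquad\text{for all }A\subseteq B\text{ with }|B|\le2n/d.\label{eq:count}
\end{align}

Fix $A$ and $B$. In one layer, the row of a given $j\in B$ contains no other element of $B$ with probability
\[
\prod_{r=1}^{d-1}\frac{n-|B|-r+1}{n-r}=q(|B|)+O(1/n).
\]
So $\mathbb EU(A,B)=c|A|q(|B|)+O(1)$, uniformly in $A$ and $B$. Reveal the slots of the elements of $B$ one at a time in all layers. This takes at most $2cn/d$ steps. The completions of any two outcomes of a step are matched by exchanging two slots. The exchange affects at most two rows, so it changes $U(A,B)$ by at most $2$. The Doob martingale thus has steps bounded by $2$.

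For large $n$, a violation of (\ref{eq:count}) requires a deviation of at least $\xi^2cn/(17d)$ from the mean. By Azuma's inequality, its probability is at most
\[
2\exp\left(-\frac{\xi^4cn}{4624\,d}\right)\le2(ed)^{-2.1n/d}.
\]
The number of pairs $(A,B)$ is at most $\sum_{b\le2n/d}\binom nb2^b\le(ed)^{2n/d}$. This proves (\ref{eq:count}).

From now on, assume (\ref{eq:exp}), (\ref{eq:spread}) and (\ref{eq:count}). Fix $A\subseteq B$ with $|B|\le n/d$, and put $q=q(|B|)$ and $\kappa=d|A|/n$. Note that $q\ge(1-1/d)^{d-1}\ge1/e>\xi$. Let $u_j\le c$ be the number of rows of $\mathcal U(A,B)$ that contain $j$, and define
\[
T_1=\{j\in A:u_j<c(q-\xi)\},\qquad T_2=\{j\notin B:u_j>c(q\kappa+3\xi)\}.
\]
We claim that both sets have fewer than $k$ elements.

If $T\subseteq T_1$ had size $k$, then $U(T,B)=\sum_{j\in T}u_j<ckq-\xi ck$, contrary to (\ref{eq:count}).

Suppose that $T\subseteq T_2$ has size $k$. Since $q(\cdot)$ is convex and $|B|\le n/d$,
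\[
q-q(|B|+k)\le q\,\frac{(d-1)k}{n-|B|}\le q\,\frac{dk}n.
\]
The number of rows of $\mathcal U(A,B)$ that meet $T$ is $U(A,B)-U(A,B\cup T)$. By (\ref{eq:count}), it is at most $ck(q\kappa+2\xi)$. The sum $\sum_{j\in T}u_j$ exceeds this number by at most $ck-|N(T)|$, which is at most $\xi ck$ by (\ref{eq:exp}). So $\sum_{j\in T}u_j\le ck(q\kappa+3\xi)$, contrary to the definition of $T_2$. The claim follows.

Finally, let $\bw\in\cK(H)$ with $\|\bw\|_1=1$. In each row of $\mathcal U(A,B)$, the entry of $\bw$ in $A$ is at most the sum of the other entries, all of which lie outside $B$. Summing over these rows gives
\[
\sum_{j\in A}u_j\omega_j\le\sum_{j\notin B}u_j\omega_j.
\]
By (\ref{eq:spread}), both $\omega(T_1)$ and $\omega(T_2)$ are at most $4\xi$. Dividing by $c$, we obtain
\[
(q-\xi)\bigl(\omega(A)-4\xi\bigr)\le(q\kappa+3\xi)\,\omega(\co B)+4\xi.
\]
Since $\omega(A)+\omega(\co B)\le1$, it follows that $q\,\omega(A)\le q\kappa\,\omega(\co B)+7\xi+4\xi q$. Dividing by $q\ge1/e$ and using $7e+4<24$ gives (\ref{eq:flat}).

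\section{Proof of Lemma \ref{lem:peel}}\label{app:peel}
For a matrix $G$ and a set $S$ of bits, let $P_G(S)$ be the set of $j\in S$ such that every row containing $j$ contains another element of $S$. This is the set of erasures left by one round of peeling. If the column weights of $G$ are at most $g$, then
\begin{align}
&\omega\bigl(\co{P_G(S)}\bigr)\le(g+1)\,\omega(\co S)&&\text{for }\bw\in\cK(G),\label{eq:P1}\\
&P_G(S)\subseteq P_G(S'),\quad|P_G(S')\setminus P_G(S)|\le(g+1)|S'\setminus S|&&\text{for }S\subseteq S'.\label{eq:P2}
\end{align}
To see this, choose for each $j\in S\setminus P_G(S)$ a row $R_j$ with $R_j\cap S=\{j\}$. These rows are distinct. Summing $\omega_j\le\omega(R_j\setminus S)$ over $j$ gives $\omega(S\setminus P_G(S))\le g\,\omega(\co S)$, and hence (\ref{eq:P1}). The inclusion in (\ref{eq:P2}) is immediate. An element $j$ of $P_G(S')\setminus P_G(S)$ either lies in $S'\setminus S$ or has a row $R_j$ that meets $S'\setminus S$. This proves (\ref{eq:P2}).

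Changing one $\eta_i$ changes at most two elements of $X$. So (\ref{eq:P2}) and Azuma's inequality have the following consequence. Let $\Phi$ be a composition of a bounded number of peeling maps, for nonrandom matrices of bounded column weight. Then, for every fixed $\gamma>0$,
\begin{align}
\Pr\bigl[|\Phi(X)|>\mathbb E|\Phi(X)|+\gamma n\bigr]=e^{-\Omega(n)}.\label{eq:conc}
\end{align}
We construct $H_1$ in two stages.

\textit{First stage.} We use the heavy-tail distribution of Luby et al.\ \cite{LMSS} and the tree analysis of \cite{LMS}. Put
\[
K=\lceil\tfrac23(1+\epsilon)pn\rceil,\qquad M=\lceil\tfrac23(1+3\epsilon)pn\rceil,\qquad a=\frac{1+\epsilon}{1+3\epsilon}.
\]
Choose an integer $J\ge2$ with $\theta=aJ/(J-1)<1$, and let
\[
\Lambda(\zeta)=\sum_{j=2}^J\Lambda_j\zeta^j,\qquad\Lambda_j=\frac J{(J-1)j(j-1)}.
\]
Then $\Lambda(1)=1$. Let $G_0$ be a random $M\times n$ matrix with independent columns. Each column has weight $j$ with probability $\Lambda_j$, and its support is uniform given its weight.

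Fix a set $S$ of $K$ columns, one element of $S$, and a number $L$. In the Tanner graph restricted to $S$, the neighborhood of depth $2L$ of this element converges in distribution, as $n\to\infty$, to a branching tree. The root has $j$ rows with probability $\Lambda_j$. Each row has a Poisson number of child bits, with mean $a\Lambda'(1)$. Each child bit has $j-1$ further rows with probability $j\Lambda_j/\Lambda'(1)$.

For $\ell\ge1$, let $\zeta_\ell$ be the probability that a row of the tree has a child which survives $\ell-1$ rounds of peeling by the rows below that child. With $\zeta_0=1$, the independence of the subtrees gives
\[
\zeta_{\ell+1}=1-\exp(-a\Lambda'(\zeta_\ell)).
\]
The root survives $L$ rounds with probability at most $\Lambda(\zeta_L)$. For $0\le\zeta<1$, we have
\[
a\Lambda'(\zeta)=\theta\sum_{j=1}^{J-1}\frac{\zeta^j}j\le-\theta\ln(1-\zeta).
\]
Thus $\zeta_1<1$ and $1-\zeta_{\ell+1}\ge(1-\zeta_\ell)^\theta$, so $\zeta_\ell\to0$. Fix $L$ with $\Lambda(\zeta_L)\le\epsilon/64$. Both $J$ and $L$ depend only on $\epsilon$.

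The set $X$ is independent of $G_0$, and $\mathbb E|X|\le\frac23pn$. So $|X|\le K$ with high probability, and in that case $X$ is contained in a set of size $K$ chosen independently of $G_0$. Since $K\le pn$ for large $n$, the inclusion in (\ref{eq:P2}) gives
\[
\mathbb E|P_{G_0}^L(X)|\le\epsilon pn/64+o(n).
\]
Fix a matrix $G_0$ for which this bound holds with the expectation taken over $\bm\eta$ only. By (\ref{eq:conc}), the set $X_1=P_{G_0}^L(X)$ has size at most $\epsilon pn/32$, except with probability $e^{-\Omega(n)}$.

\textit{Second stage.} Put
\[
\rho=\lceil\log_2\log_2(1/p)\rceil,\qquad b_r=2^{-r}\epsilon pn,\qquad k_r=2^{-2^r}b_r/4.
\]
Then $k_1=\epsilon pn/32$ and $k_r^2/b_r=k_{r+1}/2$. For $r=1,\ldots,\rho$, we choose a matrix $G_r$ such that $X_{r+1}=P_{G_r}(X_r)$ has size at most $k_{r+1}$, except with probability $e^{-\Omega(n)}$.

Assume the corresponding bound for $X_r$. Let $G_r$ have $\lceil b_r\rceil$ rows, and place a single one in each column, independently and uniformly. An element of $X_r$ survives only if another element of $X_r$ falls in its row. Hence
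\[
\mathbb E|X_{r+1}|\le k_r^2/b_r+ne^{-\Omega(n)}=k_{r+1}/2+o(1).
\]
Fixing a matrix $G_r$ that attains this bound and applying (\ref{eq:conc}) completes the induction.

Let $H_1$ consist of the rows of $G_0,\ldots,G_\rho$, and put $Y=X_{\rho+1}$. Except with probability $e^{-\Omega(n)}$, we have $|Y|\le k_{\rho+1}\le p^2n$. Repeated use of (\ref{eq:P1}) gives, for all $\bw\in\cK(H_1)$,
\[
\omega(\co Y)\le2^\rho(J+1)^L\omega(\co X)\le C_\epsilon\log_2(1/p)\,\omega(\co X),\qquad C_\epsilon=2(J+1)^L.
\]
The column weights are at most $J+\rho$. For large $n$, the number of rows is at most $M+\epsilon pn+\rho\le(2/3+4\epsilon)pn$.

It remains to bound the row weights. Split the support of each row into as few parts as possible of size at most $d_1=\lceil(J+\rho)/(\epsilon p)\rceil$, and replace the row by these parts. This keeps the column weights and adds at most $(J+\rho)n/d_1\le\epsilon pn$ rows. The new cone is contained in the old one, so the inequality for $\omega(\co Y)$ still holds.

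\end{document}
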